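# How Many Outputs Does the Modified BIC Need? The Overfitting Law of Simultaneous Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous Orthogonal Matching Pursuit (S-OMP) screens variables in multiple output regression by taking $n-1$ forward steps and minimizing a modified BIC along the path. This rule is known not to stop too early. We ask whether it stops at all. We consider correlated Gaussian designs, arbitrary coefficients and any number $T$ of outputs, with $\log p$ growing as a power of $n$. We determine the residual sum of squares at every step of the path, up to a factor $p^{o(1)}$. As a consequence, the BIC undergoes a sharp transition in $T$. With independent designs it selects all $n-1$ variables when $T<\log n+\gamma$, where $\gamma$ is Euler's constant, and it selects a small model above this value. With a shared design the transition occurs at $T+\log T=\log n+\gamma$. Both transition windows have width tending to zero. By contrast, exhaustive minimization of the same criterion can require about $n$ outputs. We also identify the minimal penalty for the greedy path.

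## 1 Introduction

In association mapping, a group of traits is regressed on far more genetic markers than there are individuals. A common first step is sure screening (Fan and Lv, 2008), which discards most markers and keeps the relevant ones. A screening procedure is useful only if it does both.

Kolar and Xing (2010) proposed such a procedure for $T$ outputs, $n$ samples and $p\gg n$ variables. They run S-OMP to obtain nested sets $\mathcal M^{(0)}\subset\dots\subset\mathcal M^{(n-1)}$, and keep the set $\mathcal M^{(\hat s)}$ that minimizes
$$\mathrm{BIC}(\mathcal M)=\log\frac{\mathrm{RSS}(\mathcal M)}{nT}+\frac{|\mathcal M|(\log n+2\log p)}{n}.\tag{1}$$
They show that this set contains the relevant variables. Their Section 3 also announces that $\hat s$ is much smaller than $n$, but their theorems bound $\hat s$ only from below.

An upper bound is a different kind of problem. The penalty in (1) never exceeds about $2\log p$, while the first term can become very negative once the algorithm starts fitting noise. Two questions therefore arise: i) how fast does S-OMP fit noise when it is run to the end, and ii) how many outputs are needed to slow it down enough for (1) to work? We answer both.

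### 1.1 Related Work

S-OMP goes back to Tropp et al. (2006). For $T=1$, the procedure above is the forward regression of Wang (2009), whose analysis of the BIC also concerns screening. Consistency results for extended BICs restrict the size of the candidate models (Chen and Chen, 2008; Luo and Chen, 2011). Ing and Lai (2011) cut the greedy path after $O(\sqrt{n/\log p})$ steps. That a logarithmic criterion can degenerate near saturation is folklore. Minimal penalties for fixed collections of models are due to Birgé and Massart (2007) and, with unknown variance, to Baraud et al. (2009).

Fan et al. (2018) study the spurious fit of one output by a small number of variables. Nakanishi-Ohno et al. (2015) and Mulayoff and Michaeli (2018) study the approximation of one vector by a proportional number of atoms. Venkataramanan et al. (2014) analyze a greedy encoder that receives fresh Gaussian columns at each step. Spherical cap estimates, which we also use, are standard in this area. To our knowledge, no earlier work treats the whole path with several outputs, or finds a threshold in their number.

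Our contributions are: i) the exact exponent of the residual sum of squares along the whole S-OMP path, for independent and for shared designs; ii) the exact number of outputs at which (1) starts to stop, and the minimal penalty for the path; and iii) the corresponding threshold for exhaustive search.

Section 2 describes the procedure, Section 3 states the results and Section 4 concludes. All proofs are in the Appendix.

## 2 Methodology

### 2.1 The model and notation

We observe
$$y_t=X_t\beta_t+\epsilon_t,\qquad X_t\in\mathbb R^{n\times p},\quad t=1,\dots,T.$$
The designs are *independent* if $X_1,\dots,X_T$ are independent matrices. The design is *shared* if they all equal one matrix $X$. Put $Y=[y_1,\dots,y_T]$ and $B=[\beta_1,\dots,\beta_T]$. Let $\mathcal M_*$ be the set of non-zero rows of $B$, and let $s=|\mathcal M_*|$. We write
$$L=\log p,\qquad H_j=\sum_{i=1}^j\frac1i,\qquad h(m)=\sum_{i=m}^{n-1}\frac1i .$$
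The $i$-th largest singular value of a matrix is $\mathrm{sv}_i(\cdot)$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

### 2.2 Simultaneous Orthogonal Matching Pursuit

For $\mathcal M\subseteq[p]$, let $\mathrm{RSS}_t(\mathcal M)$ be the squared distance from $y_t$ to the column span of $X_{t,\mathcal M}$, and let $\mathrm{RSS}=\sum_t\mathrm{RSS}_t$. We use Algorithm 1 of Kolar and Xing (2010). It starts from $\mathcal M^{(0)}=\emptyset$ and at each step adds the variable that lowers RSS the most. The index $\hat s$ minimizes $\mathrm{BIC}(\mathcal M^{(k)})$ over $0\le k\le n-1$.

It is convenient to index the path by the residual degrees of freedom $m=n-k$. Define $R(m)$ and the *overfitting exponent* $\hat a(m)$ by
$$R(m)=\mathrm{RSS}(\mathcal M^{(n-m)})=nT\,p^{-2\hat a(m)},\qquad 1\le m\le n.$$

## 3 Theory

### 3.1 Assumptions

**A1:** The noise entries are independent $N(0,\sigma^2)$, independent of the designs, and $\sigma>0$ is fixed.

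**A2:** The designs are independent or shared. The rows of $X_t$ are IID $N(0,\Sigma_t)$, and the eigenvalues of $\Sigma_t$ lie in a fixed interval $[\phi_{\min},\phi_{\max}]\subset(0,\infty)$.

**A3:** $\mathrm{Var}(y_{t,i})=1$.

**A4:** $n^{\delta}\le\log p\le n^{1-\delta}$ for a fixed $\delta>0$.

Conditions A1–A3 follow Kolar and Xing (2010), and A4 places us in the ultra-high dimensional regime. We assume neither sparsity nor a minimum signal strength. The sequence $T=T_n$ is arbitrary.

### 3.2 The residual sum of squares along the path

For independent designs put
$$a(m)=\frac1T\Big(\frac1m+\frac1{m+1}+\dots+\frac1{n-1}\Big).$$
For a shared design put
$$a(m)=\frac1{m-1+T}+\frac1{m-1+2T}+\cdots,$$
keeping the terms whose denominator is at most $n-1$. In both cases $a$ is non-increasing and
$$0\le a(m)\le h(m)/T\le a(m)+1/m.\tag{2}$$

**Theorem 1.** *Under A1–A4, w.h.p.*
$$\max_{1\le m\le n}|\hat a(m)-a(m)|\le(\log p)^{-1/13}.$$

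**Remarks:** The best of $p$ directions in $\mathbb R^m$ lies at an angle of about $p^{-1/(m-1)}$ from a given target. One step therefore supplies a factor $p^{-2/(m-1)}$. Independent designs divide this factor evenly among the outputs. A shared design spends all of it on the largest eigenvalue of the residual Gram matrix. Near the end of the path, that eigenvalue becomes the smallest and waits $T$ steps for its next turn. This is why every $T$-th harmonic term appears. The exponent $1/13$ has not been optimized.

### 3.3 When the modified BIC stops

The outcome is decided by
$$\Theta=a(1)=\begin{cases}H_{n-1}/T&\text{for independent designs,}\\ H_{\lfloor (n-1)/T\rfloor}/T&\text{for a shared design.}\end{cases}$$
Let $k_*$ be the first step at which $\mathcal M_*\subseteq\mathcal M^{(k)}$, with $k_*=\infty$ if there is none.

**Theorem 2.** *Assume A1–A4 and let $\eta=5(\log p)^{-1/13}$.*

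*(i) If $\Theta\ge1+\eta$, then $\hat s=n-1$ w.h.p.*

*(ii) If $\Theta\le1-\eta$, then w.h.p.*
$$\hat s\le \frac{Cn}{\log p}\qquad\text{and}\qquad \hat s\le k_*+\frac{C(k_*-s)}{\log n}.$$

**Remarks:** Since $H_j=\log j+\gamma+O(1/j)$, the critical number of outputs solves $T=\log n+\gamma$ for independent designs and $T+\log T=\log n+\gamma$ for a shared design. The window left undecided has width $O(\eta\log n)=o(1)$.

Below the threshold, the BIC saturates however sparse or strong the signal is. Above it, part (ii) supplies the counterpart of the bound $\hat s\ge k_*$ that Kolar and Xing obtain under their signal conditions.

With one output, cutting the path at a fixed fraction of $n$ does not help. At $k=\alpha n$, Theorem 1 gives $\mathrm{BIC}/(2L)=\alpha+\log(1-\alpha)+o(1)$, which decreases in $\alpha$.

Theorem 1 also shows how to change the penalty.

**Corollary 1.** *Assume A1–A4 and $T\le(\log p)^{1/14}$. Fix $K\ge0$, and let $\tilde s$ minimize*
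$$\log\frac{\mathrm{RSS}(\mathcal M^{(k)})}{nT}+K\,\frac{\log p}{T}\sum_{i=1}^k\frac1{n-i}$$
*over $0\le k\le n-1$. If $K>2$, then $\tilde s=O(nT/\log p)$ w.h.p. If $K<2$, then $\tilde s\ge n-n^{2/3}$ w.h.p.*

### 3.4 Comparison with exhaustive search

That logarithmically many outputs suffice is a property of the greedy search. The criterion itself needs many more.

**Theorem 3.** *Assume A1–A4, independent designs, $\Sigma_t=I$ and $s\le p/2$. Fix $\zeta\in(0,1)$, and let $\widetilde{\mathcal M}$ minimize (1) over all sets of size at most $n-1$. If $T\le(1-\zeta)n$, then $|\widetilde{\mathcal M}|=n-1$ w.h.p. If $T\ge(1+\zeta)n$, then $|\widetilde{\mathcal M}|=O(n/\log p)$ w.h.p.*

## 4 Conclusions

Additional outputs protect forward selection from fitting noise, and about $\log n$ of them are needed before the modified BIC stops. A shared design needs about $\log\log n$ fewer outputs than independent designs do. Our results are asymptotic and use Gaussian designs. When $p$ is polynomial in $n$, the factors $n^{O(1)}$ that we discard become significant, and the thresholds in that regime remain open.

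## 5 Appendix

Throughout, $n$ is large. The letters $C,c$ denote positive constants that depend only on the fixed parameters. Put $\ell=(\log n)/L$, so that a factor $n^{O(1)}$ changes an exponent by $O(\ell)$. By A4, every power of $\log n$ is negligible compared with every positive power of $L$.

### 5.1 Proof of Theorem 1

Steps 1–3 show that a good variable is always available and that no block of steps gains much more than this. They settle the case of independent designs. Steps 4–6 follow the residual eigenvalues under a shared design.

#### Step 1: Preliminaries

**Lemma 1.** *W.h.p., $\mathrm{RSS}(\emptyset)\le2nT$, and every $\mathcal M$ of size $k\le n-1$ satisfies*
$$\log\frac{\mathrm{RSS}(\mathcal M)}{nT}\ge\log\frac{\sigma^2(n-k)}{en}-\frac{2(k+1)L}{T(n-k)}.$$

*Proof.* The variable $\mathrm{RSS}(\emptyset)/(nT)$ has mean one and variance at most $2/n$. Given the designs, $\mathrm{RSS}(\mathcal M)/\sigma^2$ is stochastically at least $\chi^2_{T(n-k)}$. By Lemma 6, the inequality fails for a given $\mathcal M$ with probability at most $p^{-k-1}$. Sum over $\mathcal M$. ∎

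If $T>n^2$, Lemma 1 and (2) already prove the theorem, so assume $T\le n^2$. Let $\mathcal E$ be the event that all entries of the designs and outputs are at most $n$ in absolute value. It holds w.h.p., and on it $\mathrm{RSS}(\emptyset)\le n^5$.

We will repeatedly use a *deletion argument*, in the spirit of sample compression (Littlestone and Warmuth, 1986). Suppose that steps $k+1,\dots,k+b$ select the ordered set $J$. Deleting the columns in $J$ does not change the first $k$ steps. To bound the probability of an event concerning these $b$ steps, we may therefore sum over at most $p^b$ fixed choices of $J$. For each choice, the state after step $k$ is treated as a function of $Y$ and the columns outside $J$. Call this information $\mathcal F_J$.

Given $\mathcal F_J$, the rows of a shared $X_J$ are independent Gaussian vectors with common precision matrix
$$(\Sigma^{-1})_{JJ}+\sigma^{-2}B_JB_J'.$$
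Since $\|B\|^2\le T/\phi_{\min}$ by A3, their covariance is at least $n^{-3}I$. For independent designs the same bound holds for each $X_{t,J}$, and these blocks are conditionally independent.

#### Step 2: A good variable is always available

Let $|\mathcal M|=n-m$ with $m\ge2$, and let $V_t$ be the orthogonal complement of the span of $X_{t,\mathcal M}$. The *direction* of $j\notin\mathcal M$ is $u=(u_t)_t$, where $u_t$ is the normalized projection of $X_{t,j}$ on $V_t$. It lies in a product of $T$ spheres, or in one sphere for a shared design. Let $\mu$ be the uniform law on this space.

Adding $j$ lowers RSS by $\sum_t(u_t'y_t)^2$. Put $\tau=n^5/p$. Let $\mathcal C$ be the smallest closed upper level set of this gain with $\mu(\mathcal C)\ge\tau$.

**Lemma 2.** *W.h.p., the selected direction lies in $\mathcal C$ at every step.*

*Proof.* First replace $Y$ by a fixed matrix. Condition on the columns in $\mathcal M$, and subtract from the other columns their conditional means. This leaves their directions unchanged, and each direction has law $\mu$. The centered columns are jointly Gaussian, with covariance spectrum in $[\phi_{\min},\phi_{\max}]$.

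By Lemma 5, the probability that no direction lies in $\mathcal C$ is at most
$$(1-\tau)^{(p-n)\phi_{\min}/\phi_{\max}}\le e^{-cn^5}.$$
A bound of this form survives a union over all $\mathcal M$.

The conditional density of the true $Y$ given the designs is at most $\sigma^{-nT}$. Integrating over $[-n,n]^{nT}$ multiplies the bound by at most $(2n/\sigma)^{nT}\le e^{Cn^3\log n}$. ∎

If $v$ is uniform on the unit sphere of $\mathbb R^m$, then $1-v_1^2$ has law $\mathrm{Beta}(\frac{m-1}2,\frac12)$. Hence
$$\mathbb P(1-v_1^2\le\rho^2)\ge\rho^{m-1}/(2n),\qquad 0\le\rho\le1.\tag{3}$$
For independent designs, apply (3) around each of the $T$ residual vectors. Lemma 2 gives
$$R(m-1)\le(2n\tau^{1/T})^{2/(m-1)}R(m),\tag{4}$$
an inequality that is trivial if the factor exceeds one. Multiplying these bounds yields
$$\hat a(m)\ge h(m)/T-O(\ell\log n).$$

#### Step 3: No block of steps gains much more

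For independent designs, put $q=1$ and $D(m)=\prod_t\mathrm{RSS}_t(\mathcal M^{(n-m)})$. For a shared design, put $q=T$ and let $D(m)$ be the Gram determinant of the $T$ residual vectors.

**Lemma 3.** *If $q\le n/2$, then w.h.p., for all $q\le m\le n$,*
$$-\frac{\log D(m)}{2L}\le\sum_{i=m}^{n-1}\frac1{i-q+1}+O(TL^{-1/2}\log^2n).$$

*Proof.* Consider the block from dimension $m$ to $m'=m-b\ge q$, and put $\nu=m'-q+1$. Fix $J$ and condition on $\mathcal F_J$. We use a conditional small ball estimate, as in smoothed analysis (Sankar et al., 2006).

Take a shared design first, and use coordinates in the current $m$-dimensional residual space. Let $Z$ be the projection of $X_J$ on this space. Let $Q$ be an orthonormal basis of the span of the $q$ residuals, let $Q_\perp$ complete it, and put $W=Q_\perp'Z$. Computing the Gram determinant of $[Q,Z]$ in two ways gives
$$\frac{D(m')}{D(m)}=\frac{\det W'W}{\det Z'Z}.$$

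The matrices $W$ and $Q'Z$ are independent. Condition on $Q'Z$, and rotate the $b$ columns so that all but the last $\min(q,b)$ columns of $Q'Z$ vanish. Write both determinants as products of squared Gram–Schmidt distances. All but the last $\min(q,b)$ factors cancel. On $\mathcal E$, the remaining distances for $Z$ are at most $n^2$.

Given the preceding columns, a column of $W$ is a spherical Gaussian with some mean and with variance at least $n^{-3}$. The span of the preceding columns has codimension at least $\nu$. The distance $d_i$ to this span therefore satisfies
$$\mathbb P(d_i\le z\mid\text{preceding columns})\le(n^{3/2}z)^\nu.$$
Put $E_i=-\nu\log(n^{3/2}d_i)$. Conditionally, each $E_i$ is stochastically at most a standard exponential variable, and on $\mathcal E$
$$\log\frac{D(m)}{D(m')}\le\frac2\nu\sum_iE_i+7T\log n.$$
The sum has at most $T$ terms. For independent designs, the argument with $q=1$ applies to each task and gives the same inequality.

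Let $\varepsilon=L^{-1/2}$. Markov's inequality gives $\mathbb P(\sum_i E_i\ge x)\le\varepsilon^{-T}e^{-(1-\varepsilon)x}$. Choose $x$ so that
$$(1-\varepsilon)x=bL+T\log(1/\varepsilon)+3\log n,$$
and sum over $J$, $m$ and $m'$. W.h.p., every block satisfies
$$\frac1{2L}\log\frac{D(m)}{D(m')}\le\frac{b}{(1-\varepsilon)\nu}+O(T\ell).$$

Starting at the target dimension and moving upward, cut the path into blocks of length $b=\lceil\varepsilon\nu\rceil$, with a possibly shorter last block. There are $O(\varepsilon^{-1}\log n)$ blocks, and each has
$$b/\nu\le(1+\varepsilon)\sum_{i=\nu}^{\nu+b-1}1/i.$$
Add the block bounds. Finally, $D(n)\ge1$ w.h.p. by Lemma 6, because the rows of $Y$ have covariance at least $\sigma^2I$. ∎

For independent designs, $R(m)\ge TD(m)^{1/T}$, so
$$\hat a(m)\le h(m)/T+O(L^{-1/2}\log^2n).$$
This proves Theorem 1 in that case. From now on the design is shared, and $\mathcal E$ also includes the events of Lemmas 1–3, where applicable.

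#### Step 4: Comparison with a simpler chain

Let $V_m$ be the residual space of dimension $m$. Let $A_m$ be the compression of $YY'$ to $V_m$, with eigenvalues $\lambda_1(m)\ge\dots\ge\lambda_m(m)$. Almost surely $A_m$ has rank $\min(m,T)$, and for $m\ge2$ it is not a multiple of the identity. Put
$$z_i(m)=-\frac{\log\lambda_i(m)}{2L},\qquad\text{so that}\qquad \hat a(m)=z_1(m)+O(\ell).$$

Write $u_m$ for the direction selected in $V_m$. Then $A_{m-1}$ is the compression of $A_m$ to $u_m^\perp$, and their eigenvalues interlace. For invertible symmetric $F$, Cramer's rule gives
$$\det(F|_{u^\perp})=\det F\cdot u'F^{-1}u.\tag{5}$$

The set $\mathcal C$ now has measure exactly $\tau$. It has the form $\{u:u'A_mu\ge(1-\rho_m^2)\lambda_1(m)\}$, where $\rho_m>0$ depends only on $A_m$. By (3),
$$\rho_m\le\bar\rho_m:=(2n\tau)^{1/(m-1)}.\tag{6}$$

In an eigenbasis of $A_m$, let $\mathcal B$ be the centered box with half-widths
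$$w_i=\min\{1,\rho_m(1-\lambda_i/\lambda_1)^{-1/2}\}\in[\rho_m,1].$$
We define two Markov chains of compressions started from a matrix $A$. Under $\mathbb U_A$, each $u_m$ is uniform on the current sphere. Under $\mathbb Q_A$, $u_m=\xi/\|\xi\|$ with $\xi$ uniform on the current box. The second chain is killed if it must step from a multiple of the identity.

**Lemma 4.** *Let $\mathcal G$ be a measurable set of trajectories $(A_{m_1},u_{m_1},\dots,u_{m_1-b+1})$. The probability that $\mathcal E$ holds and the S-OMP trajectory lies in $\mathcal G$ is at most each of*
$$\text{(a)}\quad p^{b}n^{Cm_1^2}\sup_A\mathbb U_A(\mathcal G),\qquad\qquad\text{(b)}\quad n^{Cm_1^2}\sup_A\mathbb Q_A(\mathcal G).$$
*The suprema are over $A\succeq0$ of rank $\min(m_1,T)$ and norm at most $n^5$.*

*Proof.* Fix $J$ and condition on $\mathcal F_J$. The $b$ projected columns have joint density at most $n^{3m_1b/2}$. On $\mathcal E$ they lie in the ball of radius $n^{3/2}$. There, their law is at most $n^{Cm_1^2}$ times the law of independent uniform points of the ball. Such points generate $\mathbb U_A$. Summing over $J$ proves (a).

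For (b), impose also $u_m\in\mathcal C$ at every step. This contributes a factor $\tau^b$ and makes each $u_m$ uniform on $\mathcal C$. Note that $(p\tau)^b=n^{5b}$. The cone $\mathcal K=\{xu:0\le x\le1,\ u\in\mathcal C\}$ satisfies
$$\tfrac12e_1+\tfrac1{4\sqrt m}\mathcal B\subseteq\mathcal K\subseteq\mathcal B.$$
Indeed, a point $\xi$ of the left-hand set has norm in $[\frac14,\frac34]$, and $\sum_i(1-\lambda_i/\lambda_1)\xi_i^2\le\rho_m^2/16$. So the uniform law on $\mathcal C$ is at most $(4\sqrt m)^m$ times the law generated by the box. ∎

We need three facts about one step.

**(F1)** If at least $d$ eigenvalues of $A_m$ are at most $(1-g)\lambda_1(m)$, then $\rho_m\ge\sqrt g\,p^{-1/d}m^{-m/(2d)}$.

This follows from $\tau(2/\sqrt m)^m\le\mathrm{vol}\,\mathcal K\le\mathrm{vol}\,\mathcal B\le2^m(\rho_m/\sqrt g)^d$.

**(F2)** Under $\mathbb Q$, given the past, a unit vector $v\in V_m$ satisfies $|v'u_m|\le\varepsilon\rho_m$ with probability at most $m\varepsilon$.

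Some coordinate has $|v_i|\ge m^{-1/2}$. Since $\|\xi\|\le\sqrt m$, the event confines $\xi_i$, given the other coordinates, to an interval of length $2m\varepsilon\rho_m$.

**(F3)** For non-zero reals $\alpha_i$, the event $|\sum_i\alpha_i\xi_i^2|\le\varepsilon\sum_i|\alpha_i|\xi_i^2$ has probability at most $3m\varepsilon$.

We may assume that $\varepsilon\le1/2$ and that both signs occur. Write $(\xi_i)_{\alpha_i>0}=S\theta$, where $S=\max_{\alpha_i>0}|\xi_i|/w_i$. Then $S$ is independent of $\theta$ and of the other coordinates, and $\log S$ has density at most $m$. Given those variables, the event confines $\log S$ to an interval of length $\log\frac{1+\varepsilon}{1-\varepsilon}\le3\varepsilon$.

#### Step 5: Shared design with $T\le L^{1/12}$

Put $N=\lceil L^{1/4}\rceil$.

*Lower bound on $z_1$.* Fix $m$ and let $\theta=\bar\rho_{m+1}^2\lambda_1(m)/n$. For $l>m$, (5) and (6) give
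$$\frac{\det(I+A_{l-1}/\theta)}{\det(I+A_l/\theta)}\le1-\frac{u_l'A_lu_l}{\theta+\lambda_1(l)}\le\bar\rho_l^2+\frac{\theta}{\lambda_1(l)}\le\Big(1+\frac1n\Big)\bar\rho_l^2 .$$
Multiplying over $l$ gives $1\le e\,(2\lambda_1(n)/\theta)^T(2n\tau)^{2h(m)}$. Therefore
$$z_1(m)\ge h(m)/T-1/m-O(\ell\log n).\tag{7}$$

Next, the numbers $\lambda_i(l-1)-\lambda_{i+1}(l)$ are non-negative. Their sum is $\lambda_1(l)-u_l'A_lu_l\le\bar\rho_l^2\lambda_1(l)$. Apply this over $T$ consecutive steps and use $\lambda_{T+1}=0$. For $m+T\le n$ we obtain $\lambda_1(m)\le T\bar\rho_{m+T}^2\lambda_1(m+T)$, and hence
$$z_1(m)\ge z_1(m+T)+\frac1{m+T-1}-O(\ell).\tag{8}$$
The function $a$ satisfies this recursion exactly. Use (7) for $m\ge N$, and iterate (8) at most $N$ times for $m<N$. This gives
$$z_1(m)\ge a(m)-O(1/N),\qquad1\le m\le n.\tag{9}$$

*Reduction of the upper bound.* We claim that
$$\sum_{i=1}^Tz_i(m)\le h(m)+O(L^{-1/6}),\qquad T\le m\le n.\tag{10}$$
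Assume (10), and let $m\le n-T+1$. Interlacing gives $z_1(m+j)\le z_{T-j}(m+T-1)$ for $0\le j<T$. Also $\sum_{j<T}a(m+j)=h(m+T-1)$. Thus
$$\sum_{j=0}^{T-1}\big(z_1(m+j)-a(m+j)\big)\le O(L^{-1/6}).$$
By (9), every summand is at least $-O(1/N)$, and $T/N\le L^{-1/6}$. Hence $z_1(m)\le a(m)+O(L^{-1/6})$. For $m>n-T+1$, this bound follows directly from (10) and (2).

Lemma 3 proves (10) for $m\ge N$. For smaller $m$ we must exclude near ties at the top of the spectrum, since a tie would let one step gain more.

*Excluding near ties.* By (7) and (10) at dimension $2N$,
$$z_T(2N)\le h(2N)/T+O(L^{-1/6}).$$
Moreover $z_1(N)\ge h(N)/T-O(1/N)$ and $h(N)-h(2N)\ge1/2$. As $1/T\ge L^{-1/12}$, it follows that
$$\lambda_1(m)\le\lambda_*:=\lambda_T(2N)/2\qquad\text{for all }m\le N.$$
Lemma 1 also gives $\lambda_1(m)\ge p^{-3n}$.

Run $\mathbb Q_A$ from dimension $2N$ to dimension $T$. For $0<\lambda\le\lambda_*$ define
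$$\Phi_m(\lambda)=\prod_{i=1}^m\frac{|\lambda_i(m)-\lambda|}{\lambda_i(m)+\lambda}.$$
Every factor is at most one, and $\Phi_{2N}\ge3^{-T}$. Put $\alpha_i=1/(\lambda_i(m)-\lambda)$. By (5),
$$\frac{\Phi_{m-1}}{\Phi_m}=\frac{|u_m'(A_m-\lambda I)^{-1}u_m|}{u_m'(A_m+\lambda I)^{-1}u_m}\ge\frac{|\sum_i\alpha_i\xi_i^2|}{\sum_i|\alpha_i|\xi_i^2}.$$
By (F3), the $\Phi_m$ are almost surely positive, and $(\Phi_m/\Phi_{m-1})^{3/4}$ has conditional mean at most $12m$. Consequently $\mathbb E\,\Phi_m^{-3/4}\le n^{CN}$, and
$$\mathbb Q_A(\Phi_m(\lambda)\le g^2)\le n^{CN}g^{3/2},\qquad 0<g\le1/2.$$

Suppose that $\lambda_1(m)\in[p^{-3n},\lambda_*]$ and $\lambda_2(m)\ge(1-g)\lambda_1(m)$. Some point of the grid $\{\lambda_*(1-g)^j\}_{j\ge0}$ lies in $[(1-g)\lambda_1(m),\lambda_1(m)]$. At that point two factors of $\Phi_m$ are at most $g$. Only $n^3/g$ grid points are relevant. So a near tie at some $T<m\le N$ has $\mathbb Q_A$-probability at most $n^{CN}g^{1/2}$.

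Take $g=n^{-C'N^2}$ with $C'$ large. By Lemma 4(b), w.h.p. S-OMP has no such near tie. Then (F1) with $d=m-1$ gives
$$\rho_m\ge\sqrt g\,p^{-1/(m-1)}/m,\qquad T<m\le N.$$

*Conclusion.* The ratio $D(m-1)/D(m)$ is the squared norm of the projection of $u_m$ on $\ker A_m$. Apply (F2) to a unit vector in this kernel with $\varepsilon=g$, and then apply Lemma 4(b). W.h.p., for all $T<m\le N$,
$$D(m-1)/D(m)\ge g^2\rho_m^2\ge p^{-2/(m-1)}n^{-O(N^2)}.$$
These steps add a total error $O(N^3\ell)=O(L^{-1/6})$ to the bound at $m=N$. This proves (10).

#### Step 6: Shared design with $L^{1/12}<T\le n^2$

Let $\omega=L^{-1/12}\log n$. Here $0\le a(m)\le O(\omega)$ and $-O(\ell)\le\hat a(m)\le\hat a(1)$. It suffices to prove $\lambda_1(1)\ge p^{-O(\omega)}$.

Put $r=\lfloor L^{1/12}/8\rfloor$ and $\psi_m(\lambda)=\mathrm{sv}_{\lceil m/4\rceil}(A_m-\lambda I)$. We first show that the spectrum does not concentrate at any level: w.h.p.,
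$$\psi_m(\lambda)\ge p^{-C\omega}\qquad\text{for all } r\le m\le8r\text{ and } 0\le\lambda\le n^5.\tag{11}$$

*The bound holds at $m_*=\min(n,2T)$.* Suppose first that $2T\le n$. Lemma 3 and the bound $z_i\ge-O(\ell)$ give $\theta:=\lambda_{\lceil T/2\rceil}(2T)\ge p^{-O(\omega)}$. Every $\lambda\ge0$ is at distance at least $\theta/2$ either from all $T$ zero eigenvalues or from all of the top $\lceil T/2\rceil$ eigenvalues. So $\psi_{m_*}(\lambda)\ge\theta/2$.

Now suppose that $2T>n$. The matrix $YY'-\lambda I$ has an off-diagonal block $G_1'\Psi G_2$ of order $k=\lfloor n/2\rfloor\le T$. Here $\Psi\succeq\sigma^2I_T$ is the row covariance of $Y$, and $G_1,G_2$ are independent standard Gaussian matrices. Lemma 7, with $d=\lfloor n/10\rfloor$ and $\varepsilon=n^{-2}$, shows that w.h.p. $\psi_n(\lambda)\ge\sigma^2n^{-4}$ for all $\lambda$.

*The bound propagates.* Fix $\lambda$, and let $m'\ge r$ and $2m'\le m\le4m'$. Under $\mathbb U_A$, the space $V_{m'}$ is uniformly distributed in $V_m$. Represent it as the column span of an $m\times m'$ standard Gaussian matrix $G$, conditioned on $\|G\|\le n$. The conditioning preserves uniformity and at most doubles probabilities.

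Let $G_1,G_2$ be disjoint groups of $k=\lfloor m'/2\rfloor$ columns of $G$, and let $d=\lfloor m'/10\rfloor$. Then $k\le\lceil m/4\rceil$ and $k-2d\ge\lceil m'/4\rceil$. Moreover,
$$\mathrm{sv}_i\big(G_1'(A_m-\lambda I)G_2\big)\le n^2\,\mathrm{sv}_i(A_{m'}-\lambda I).$$
Lemmas 7 and 4(a) give
$$\mathbb P\big(\mathcal E,\ \psi_{m'}(\lambda)<\varepsilon^2n^{-2}\psi_m(\lambda)\big)\le p^mn^{Cm^2}\varepsilon^{d^2}.$$
For $\varepsilon=p^{-C'/m}n^{-C'}$ with $C'$ large, this is at most $p^{-3}$. Take a union over $m$, $m'$ and a grid of mesh $1/p$ in $[0,n^5]$.

Since $8r\le m_*/2$, every dimension in $[r,8r]$ can be reached from $m_*$ by such moves. The total loss in the exponent is $O(1/r+\ell\log n)=O(\omega)$. Each $\psi_m$ is 1-Lipschitz in $\lambda$, so (11) follows.

*The last steps.* Apply (11) with $\lambda=\lambda_1(m)$, and then (F1) with $d=\lceil m/4\rceil$. For $r<m\le8r$ this gives $\rho_m\ge\rho_*$, where $\rho_*=p^{-O(\omega)}$ is deterministic.

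Next apply (11) with $\lambda=0$ and $m=8r$. Let $U$ be the span of the last $6r$ eigenvectors of $A_{8r}$, and let the unit vector $v_*$ span $V_1$. Then
$$\lambda_1(1)=v_*'A_{8r}v_*\ge p^{-C\omega}\,\mathrm{dist}(v_*,U)^2.\tag{12}$$

For $\varepsilon\le1/6$, fix an $\varepsilon$-net of the unit sphere of $U$ with at most $(3/\varepsilon)^{6r}$ points. If $\mathrm{dist}(v_*,U)\le\varepsilon$, some net point $v$ has $\|v-v_*\|\le3\varepsilon$. Let $v_m$ be the normalized projection of $v$ on $V_m$. For a given $v$, this vector is determined before $u_m$ is drawn. Since $v_*\in V_m$ and $v_*\perp u_m$, we have
$$|v_m'u_m|\le6\varepsilon\qquad\text{for all }r<m\le8r.$$
By (F2) and Lemma 4(b), the probability that this holds for some net point, together with $\mathcal E$ and the bounds $\rho_m\ge\rho_*$, is at most
$$n^{Cr^2}(3/\varepsilon)^{6r}(48r\varepsilon/\rho_*)^{7r}.$$
This tends to zero for $\varepsilon=\rho_*^7n^{-C'r}=p^{-O(\omega)}$ with $C'$ large. By (12), $\lambda_1(1)\ge p^{-O(\omega)}$ w.h.p.

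In every case the error is $O(\omega)=o(L^{-1/13})$. This completes the proof of Theorem 1. ∎

### 5.2 Proof of Theorem 2

By Theorem 1, w.h.p. and uniformly in $k=n-m$,
$$\Big|\frac{\mathrm{BIC}(\mathcal M^{(k)})}{2L}-\Big(\frac kn-a(m)\Big)\Big|\le\frac\eta4.\tag{13}$$
For both kinds of design, $\log(n/T)\le T\Theta\le1+\log n$.

(i) Here $T\le1+\log n$. Let $m_2=\lceil n/\log^2n\rceil$. For $2\le m\le m_2$,
$$\log\frac{R(m)}{R(m-1)}\ge\frac1{2T}\min\Big(1,\frac Lm\Big)>\frac{3L}n.$$
For independent designs the first inequality follows from (4). For a shared design it follows from (6) and $\lambda_1(m)\ge R(m)/T$. The BIC is therefore strictly decreasing for $k\ge n-m_2$.

For $k\le n-m_2$, (2) gives $k/n-a(m)\ge f(k):=k/n-h(n-k)/T$. The function $f$ is concave, and $f(0)=0\ge1-\Theta+\eta$. At the other endpoint,
$$f(n-m_2)-(1-\Theta)\ge\frac{\log n-O(\log\log n)}{T}-o(1)\ge\frac12.$$
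So $f\ge1-\Theta+\eta$ on the whole range. By (13), every such $k$ has a larger BIC than $k=n-1$.

(ii) Here $T\ge(1-o(1))\log n$. If $m\le n^{3/4}$, then $k/n-a(m)\ge\eta-n^{-1/4}$. If $n^{3/4}<m\le n/2$, then $a(m)\le h(m)/T\le1/3$. By (13), every $k\ge n/2$ has BIC above $\log2\ge\mathrm{BIC}(\emptyset)$.

For sets of size $1\le k\le n/2$, Lemma 1 gives
$$\mathrm{BIC}\ge-C+\frac{2kL}{n}-\frac{4(k+1)L}{Tn}\ge-C+\frac{kL}n.\tag{14}$$
Hence $\hat s\le Cn/L$. Lemma 1 then gives $\mathrm{RSS}(\mathcal M^{(\hat s)})\ge cnT$.

For fixed $\mathcal M\supset\mathcal M_*$ of size $s+j<n$, the difference $\mathrm{RSS}(\mathcal M_*)-\mathrm{RSS}(\mathcal M)$ has law $\sigma^2\chi^2_{Tj}$. By Lemma 6 and a union bound, w.h.p. it is at most $\sigma^2j(2T+6L)$ for all such sets. If $\hat s>k_*$, comparing the BIC at these two steps gives
$$(\hat s-k_*)\frac{2L}n\le\log\frac{\mathrm{RSS}(\mathcal M_*)}{\mathrm{RSS}(\mathcal M^{(\hat s)})}\le C(\hat s-s)\frac{T+L}{nT}.$$
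Thus $\hat s-k_*\le C(\hat s-s)/\log n$. Rearranging proves the second bound. ∎

### 5.3 Proof of Corollary 1

The criterion equals $2L\,(Kh(m)/(2T)-\hat a(m))$. At $k=0$ it is at most $\log2$.

Let $K>2$, and choose $\zeta\in(0,1)$ with $2/(1-\zeta)<K$. For $k\ge\zeta n$ we have $h(m)\ge\zeta$. By Theorem 1 and (2), the criterion is then at least
$$2L\big((K/2-1)\zeta/T-L^{-1/13}\big)\to\infty.$$
For $k\le\zeta n$, Lemma 1 bounds it below by $-C+ckL/(nT)$. Hence $\tilde s=O(nT/L)$.

Let $K<2$. For $m\ge\sqrt n$, Theorem 1 and (2) show that the criterion divided by $2L$ equals
$$-(1-K/2)h(m)/T+O(L^{-1/13}).$$
Its value at $m=\lceil\sqrt n\rceil$ is smaller than its value at every $m\ge n^{2/3}$. ∎

### 5.4 Proof of Theorem 3

By Lemma 1, w.h.p. every set of size $k$ satisfies
$$\frac{\mathrm{BIC}(\mathcal M)}{2L}\ge\frac kn-\frac{k+1}{T(n-k)}-O(\ell).\tag{15}$$
If $T\ge(1+\zeta)n$, this is at least a positive constant for $k\ge n/2$. Smaller sets are handled by (14).

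Let $T\le(1-\zeta)n$, and put $\varepsilon=p^{-(1-\zeta/3)n/T}$. Call a set of size $n-1$ *good* if $\mathrm{RSS}_t\le\varepsilon^2\|y_t\|^2$ for all $t$. A good set has
$$\mathrm{BIC}/(2L)\le1-(1-\zeta/3)n/T+o(1).$$
For $k\le n-2$, the right side of (15) is at least $\min\{0,1-n/(2T)\}-o(1)$, which is larger. It remains to show that a good set exists w.h.p.

Form $n-1$ disjoint groups of $P=\lfloor p/(2n)\rfloor$ irrelevant variables. Let $S$ count the good sets with one variable from each group. Given $Y$, the columns involved are independent standard Gaussian vectors.

For $v$ uniform on the sphere of $\mathbb R^m$, the density of $|v_1|$ is $f_m(1-z^2)^{(m-3)/2}$, where $m-2\le\pi f_m^2/2\le m-1$. So a set is good with probability $\pi_0=(1+o(1))(f_n\varepsilon)^T$. For disjoint sets these events are independent.

Suppose two sets share $j$ variables, with $1\le j\le n-3$, and put $m=n-j$. Let $\varrho$ be the distance from $y_t/\|y_t\|$ to the span of the shared columns. Then $\varrho^2\sim\mathrm{Beta}(m/2,j/2)$, so $\mathbb E\varrho^{-2}=(n-2)/(m-2)$. Given the shared columns, the two sets meet the requirement for task $t$ independently, each with probability at most $f_m\varepsilon/\varrho$. Both sets are therefore good with probability at most
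$$\Big(f_m^2\varepsilon^2\frac{n-2}{m-2}\Big)^T\le2\pi_0^2\Big(\frac{m-1}{m-2}\Big)^T\le2e^{j+3}\pi_0^2 .$$

The fraction of pairs that share $j$ variables is at most $(n/P)^j$. The fraction that share at least $n-2$ is at most $nP^{-(n-2)}$. Hence
$$\frac{\mathbb ES^2}{(\mathbb ES)^2}\le1+\sum_{j\ge1}2e^{j+3}(n/P)^j+\frac{n}{P^{n-2}\pi_0}\to1,$$
because $\pi_0\ge\frac12p^{-(1-\zeta/3)n}$. So $S>0$ w.h.p. ∎

### 5.5 Collection of known results

The first result is a special case of Theorem 1(i) of Chen, Dafnis and Paouris (2015).

**Lemma 5.** *Let $Z_1,\dots,Z_j$ be jointly Gaussian centered vectors whose joint covariance has spectrum in $[\phi_{\min},\phi_{\max}]$. For measurable sets $S_i$,*
$$\mathbb P(Z_i\in S_i\text{ for all }i)\le\prod_i\mathbb P(Z_i\in S_i)^{\phi_{\min}/\phi_{\max}}.$$

The next bounds are, in order, the Chernoff bound, a consequence of Laurent and Massart (2000), and an estimate from Davidson and Szarek (2001).

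**Lemma 6.** *For $x>0$, we have $\mathbb P(\chi^2_d\le xd)\le(ex)^{d/2}$ and $\mathbb P(\chi^2_d\ge2d+3x)\le e^{-x}$. An $n\times q$ standard Gaussian matrix $G$ with $q\le n$ satisfies $\mathbb P(\mathrm{sv}_q(G)\le\sqrt n-\sqrt q-x)\le e^{-x^2/2}$.*

The last result is a crude form of an estimate of Szarek (1991). We include its short proof.

**Lemma 7.** *Let $\Delta$ be a fixed matrix, and let $G_1,G_2$ be independent standard Gaussian matrices with $k\le n$ columns. For $1\le d<k/2$,*
$$\mathbb P\big(\mathrm{sv}_{k-2d}(G_1'\Delta G_2)<\varepsilon^2\,\mathrm{sv}_k(\Delta)\big)\le2^{k+1}(n\varepsilon)^{d^2}.$$

*Proof.* Let $G$ be a $k\times k$ standard Gaussian matrix with $\mathrm{sv}_{k-d}(G)\le\varepsilon$. Then $\|Gv\|\le\varepsilon\|v\|$ on some $d$-dimensional subspace. Normalize a basis of this subspace by its largest $d\times d$ minor. The new basis has entries in $[-1,1]$, and it equals the identity on a set $I$ of $d$ coordinates.

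Each column of $G$ indexed by $I$ is thus within $\varepsilon\sqrt k$ of the span of the columns outside $I$. For fixed $I$ this has probability at most $(\varepsilon\sqrt k)^{d^2}$, and there are at most $2^k$ choices of $I$.

Apply this bound to $G_2$ projected on the top $k$ right singular vectors of $\Delta$. Then apply it to $k-d$ columns of $G_1$ projected on the top $k-d$ left singular vectors of $\Delta G_2$. ∎
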